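# How many linear equalities close the duality gap of a trust-region problem?

Claude

*Autonomous unpublished manuscript*

**Abstract** The regularized Lagrangian dual of a quadratic program leaves its linear equalities unrelaxed. We ask how many linear forms must be fixed so that the smallest regularized dual value over the resulting parallel slices equals the optimal value. For two convex quadratic constraints, one of them strictly convex, we show that two forms always suffice and that one may not. For $m\ge 3$ ellipsoidal constraints no bound independent of the dimension exists. For all large $n$ we construct problems in $n$ variables that need at least $c_m n^{1-1/(m-1)}$ forms, where $c_m>0$ depends only on $m$. In particular, three ellipsoids can require order $\sqrt n$ forms.

**Keywords** Regularized Lagrangian · Duality gap · Linear equality constraints · CDT problem · Global optimality conditions

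**Mathematics Subject Classification** 90C20 · 90C26 · 90C46

## 1 Introduction

We study the trust-region problem with several constraints

$$(TR)\qquad v=\min\{f(x): x\in\mathbb R^n,\ g_i(x)\le 0,\ i=1,\dots,m\},$$

where $f$ and $g_i$ are quadratic functions with quadratic parts $x^TAx$ and $x^TB_ix$. Throughout, $(TR)$ is feasible, $B_1\succ0$ and $B_i\succeq 0$ for all $i$. The symmetric matrix $A$ is arbitrary.

A matrix $H\in\mathbb R^{k\times n}$ cuts $\mathbb R^n$ into parallel *slices* $\{x:Hx=d\}$, with $d$ in the range of $H$. On each slice, the regularized Lagrangian dual studied by Jeyakumar and Li [12] (see also [10]) has the value

$$D(H,d)=\sup_{\lambda\in\mathbb R^m_+}\ \inf_{Hx=d}\Big\{f(x)+\sum_{i=1}^m\lambda_ig_i(x)\Big\}.$$

The number $\inf_d D(H,d)$ lies between the standard Lagrangian bound and $v$. We say that $H$ *closes the gap* if this number equals $v$.

As an illustration, the problem

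$$\min\{-x_1^2:(x_1-1)^2+x_2^2\le4,\ (x_1+1)^2+x_2^2\le 4\}$$

has value $-1$ and Lagrangian bound $-3$. Fixing $x_2$ leaves the bound at $-3$, whereas fixing $x_1$ closes the gap.

In [12] the equalities are part of the data. Under the Slater condition, regularized duality is proved there for $m=1$, and for the CDT problem [7], where $m=2$, when $A$ is positive semidefinite on $\ker H$. The latter condition needs one equality for each negative eigenvalue of $A$, and so up to $n$ of them. Methods that branch on the negative eigenspace [13] rest on the same count.

Here we treat the equalities as something to be chosen. Let $\kappa_m(n)$ be the least $k$ such that every problem $(TR)$ with $m$ constraints and $n$ variables has its gap closed by a matrix of rank at most $k$. Is $\kappa_m(n)$ bounded in terms of $m$ alone?

Earlier work makes this plausible. For $m=2$, the failure of duality has a rigid low-rank structure [1], and the Hessian of the Lagrangian at a regular global minimizer has at most one negative eigenvalue [14,17]. Eigenvector branching [2] and linear cuts [8] are effective in computations, and stronger conic relaxations are available [6]. For each fixed $m$, the problem can be solved to a given accuracy in polynomial time [4]. To our knowledge, however, the growth of $\kappa_m(n)$ has not been studied.

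The answer changes between two and three constraints. We prove that

$$\kappa_2(n)=2\quad(n\ge4),\qquad \kappa_m(n)\ge c_m\,n^{1-\frac1{m-1}}\quad(m\ge3,\ n\ge m^22^{m-1}),$$

with $c_m>0$. The lower bound is the main result. It applies to every choice of $H$, even one made with full knowledge of the solutions, and it holds on an open set of problem data. We do not know whether its exponent is best possible.

For $m=2$ the two forms come from gradients at a global minimizer, so they provide a certificate and not an algorithm. The same argument extends the multiplier condition of [12, Theorem 2.1] to a necessary and sufficient optimality condition at regular points where two ellipsoidal constraints are active, whether or not there is a gap. Global optimality conditions of other kinds appear in [5,11].

The upper bound follows from Dines' theorem [9]. For the lower bound we build a problem whose global minimizers are indexed by a grid, in such a way that many equalities are needed to make all their Lagrangian Hessians positive semidefinite at once. The grid adapts the usual construction of lower envelopes with many vertices [16]. The final trace estimate is the classical one for widths of the $\ell_1$-ball in $\ell_2$ [15].

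## 2 Regularized duality on parallel slices

This section gives a primal description of $D(H,d)$ and a necessary condition for closing the gap.

Norms are Euclidean, and inequalities between vectors are componentwise. A *mixture* on a slice is a finitely supported probability distribution on it, and $\mathbb E$ denotes its expectation. A mixture is *feasible* if $\mathbb Eg_i\le0$ for all $i$.

**Lemma 2.1** *Every feasible mixture on $\{x:Hx=d\}$ satisfies $D(H,d)\le\mathbb Ef$. If $D(H,d)<\infty$, equality holds for some feasible mixture.*

*Proof* The inequality follows by averaging the Lagrangian. In affine coordinates on the slice, the regularized dual is a semidefinite program. It is strictly feasible because $B_1\succ0$. By the conic duality theorem [3], if its value is finite then its conic dual, the Shor relaxation, attains the same value. A feasible point of that relaxation consists of a mean and a positive semidefinite covariance matrix, and some mixture has these moments. □

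**Lemma 2.2** *Let $\bar x$ be a global minimizer of $(TR)$ at which all constraints are active with linearly independent gradients, and let $\lambda$ be its KKT multiplier. If $A+\sum_i\lambda_iB_i$ is not positive semidefinite on $\ker H$, then there exist $x\in\mathbb R^n$ and $u\in\ker H$ with*

$$f(x)+u^TAu<v,\qquad g_i(x)+u^TB_iu<0\quad(i=1,\dots,m).\tag{2.1}$$

*Consequently $D(H,Hx)<v$, and $H$ does not close the gap.*

*Proof* Choose $y\in\ker H$ and $\eta>0$ with

$$\beta:=y^T\Big(A+\sum_i\lambda_iB_i\Big)y+\eta\sum_i\lambda_i<0.$$

Choose $w$ with $\nabla g_i(\bar x)^Tw=-y^TB_iy-\eta$ for all $i$. For $x=\bar x+t^2w$ and $u=ty$, the left sides in (2.1) are $v+\beta t^2+O(t^4)$ and $-\eta t^2+O(t^4)$. So (2.1) holds for small $t>0$. Now apply Lemma 2.1 to the equal mixture of $x+u$ and $x-u$. □

The function $\kappa_m(n)$ is nondecreasing in $n$. Indeed, introduce a variable $\zeta$ and add $\zeta^2$ to $f$ and to each $g_i$. The value is unchanged, and a matrix that closes the new gap closes the old one when restricted to $\zeta=0$.

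## 3 Trust-region problems with two constraints

In this section we show that $\kappa_2(n)=2$ for $n\ge4$. We use Dines' theorem [9], which states that the image of a real vector space under a pair of quadratic forms is a convex cone.

**Lemma 3.1** (Alternative Lemma) *Let $Q:E\to\mathbb R^3$ be a triple of quadratic forms on a Euclidean space $E$, let $\ell\ne0$ be a linear form on $E$, and let $c\in\mathbb R^3\setminus\{0\}$. If $Q(y)+\ell(y)c<0$ has no solution, then some $\mu\in\mathbb R^3_+\setminus\{0\}$ satisfies $\mu^Tc=0$ and $\mu^TQ\ge0$ on $E$.*

*Proof* Dines' theorem, applied in $\mathbb R^3/\mathbb Rc$, shows that $Q(E)+\mathbb Rc$ is a convex cone. Suppose that $Q(y)+sc<0$. After a small perturbation, $s\neq0$ and $\ell(y)\ne0$. Then $y'=(\ell(y)/s)y$ satisfies

$$Q(y')+\ell(y')c=(\ell(y)/s)^2\,(Q(y)+sc)<0,$$

contrary to the hypothesis. So the cone misses the open negative orthant, and separation gives $\mu$. □

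**Theorem 3.1** *Let $m=2$ and let $\bar x$ be a global minimizer of $(TR)$. The matrix $H$ with rows $\nabla f(\bar x)^T$, $\nabla g_1(\bar x)^T$, $\nabla g_2(\bar x)^T$ has rank at most two and closes the gap.*

*Proof* The rows are linearly dependent by the Fritz John conditions. We may take $\bar x=0$ and $v=0$. Put $F=(f,g_1,g_2)$. Suppose that $D(H,d)<0$ for some $d$. By Lemma 2.1, that slice carries a feasible mixture with $\mathbb Ef<0$.

*Case $d=0$.* The linear part of $F$ vanishes on the slice. Some point $y$ of the support has $y^TAy<0$. If $g_i(0)=0$, then $\mathbb Eg_i\le0$ and $B_i\succeq0$ force $y^TB_iy=0$. So a small nonzero multiple of $y$ is feasible and has negative objective value, a contradiction.

*Case $d\ne0$.* The mixture is not a point mass, so its mean $\bar y$ satisfies $g_1(\bar y)<0$ and $g_2(\bar y)\le0$.

Suppose first that $g_2\ge0$ on the slice. Its zeros there form an affine subspace $M$, which contains the support and $\bar y$. Since $f\ge0$ on $\{y\in M:g_1(y)\le0\}$ and $g_1(\bar y)<0$, regularized duality for one constraint [12, Theorem 3.3] gives $\lambda\ge0$ with $f+\lambda g_1\ge0$ on $M$. Averaging gives a contradiction.

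Hence $g_2$ is negative somewhere on the slice, and the slice contains a strictly feasible point near $\bar y$. Giving this point a small weight, we may assume that $\mathbb EF<0$.

On $E=\{y:Hy\in\mathbb Rd\}$ define $\ell$ by $Hy=\ell(y)d$, and put

$$\widetilde F(y)=F(y)-(1-\ell(y))^2F(0).$$

Then $\widetilde F=F$ on the slice. Also $\widetilde F\ge F$, so $\widetilde F<0$ has no solution. Since $\widetilde F(0)=0$ and the linear part of $\widetilde F$ vanishes on $\ker H$, we can write $\widetilde F=Q+\ell c$ with $Q$ a triple of quadratic forms. The component of $Q$ belonging to $g_1$ is nonnegative and $\mathbb Eg_1<0$, so $c\neq0$. Lemma 3.1 gives $\mu\ge0$, $\mu\ne0$, with $\mu^T\widetilde F\ge0$ on $E$. This contradicts $\mathbb EF<0$. □

The next example shows that one equality is not enough.

*Example 3.1* On $\mathbb R^4$ put $h=x_1+x_2+x_3+x_4$ and

$$F_0=x_1x_2,\qquad F_1=x_1(h-1)+x_3^2,\qquad F_2=x_2(h-1)+x_4^2.$$

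These functions are never all negative, because the product of $x_1x_2$, $x_1(h-1)$ and $x_2(h-1)$ is a square. The quadratic part of $G=F_1+F_2-F_0$ is

$$\Big(x_3+\frac{x_1+x_2}2\Big)^2+\Big(x_4+\frac{x_1+x_2}2\Big)^2+\frac{x_1^2+x_2^2}2.$$

So $g_1=MG+F_1-F_2$ and $g_2=MG-F_1+F_2$ are strictly convex for large $M$. Let $f=F_0-g_1-g_2$. Each of $F_0$, $2F_1$, $2F_2$ has the form $f+\lambda_1g_1+\lambda_2g_2$ with $\lambda>0$. Hence $v\ge0$.

All these functions vanish at $0$, $(0,1,0,0)$ and $(1,0,0,0)$, which are therefore global minimizers. At these points the gradient of $F_0$, $F_1$, $F_2$, respectively, vanishes, and the other two gradients are independent. By Lemma 2.2, if $H$ closes the gap then

$$x_1x_2,\qquad x_1h+x_3^2,\qquad x_2h+x_4^2$$

are nonnegative on $\ker H$.

Suppose that $\ker H$ contains a hyperplane $W$. As $x_1x_2\ge0$ on $W$, the equation of $W$ involves only $x_1$ and $x_2$. By symmetry, we may assume that $W$ contains a vector with $x_1\neq0$. Setting $x_3=0$ and choosing $x_4$ suitably makes the second form negative. Thus $\operatorname{rank}H\ge2$.

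Lemma 3.1 also yields an optimality test that does not require duality.

**Corollary 3.1** *Let $m=2$ and $B_1,B_2\succ0$. Let $\bar x$ be a KKT point with multiplier $\bar\lambda$ at which both constraints are active with independent gradients. The following are equivalent:*

(i) *$\bar x$ is a global minimizer.*

(ii) *For each $\theta\in\mathbb R^2\setminus\{0\}$, the line $\bar\lambda+\mathbb R\theta$ contains some $\lambda\ge0$ for which $A+\lambda_1B_1+\lambda_2B_2$ is positive semidefinite on $E_\theta=(\theta_1\nabla g_1(\bar x)+\theta_2\nabla g_2(\bar x))^\perp$.*

*Proof* Take $\bar x=0$ and $f(0)=0$.

[(i) ⇒ (ii)] If $\theta\ge0$ or $\theta\le0$, a large $\lambda\ge0$ on the line will do. Otherwise put $\theta'=(-\theta_2,\theta_1)$. On $E_\theta$ we have $(f,g_1,g_2)=Q+\ell c$ with $\ell\ne0$ and $c=(-\bar\lambda^T\theta',\theta')$. Lemma 3.1 gives $\mu$ with $(\mu_1,\mu_2)-\mu_0\bar\lambda\in\mathbb R\theta$. Since $\theta$ has entries of both signs, $\mu_0>0$. Take $\lambda=(\mu_1,\mu_2)/\mu_0$.

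[(ii) ⇒ (i)] A feasible $y$ lies in some $E_\theta$. For the corresponding $\lambda$,

$$f(y)\ge f(y)+\lambda_1g_1(y)+\lambda_2g_2(y)=y^T(A+\lambda_1B_1+\lambda_2B_2)y\ge0.\qquad\square$$

## 4 Trust-region problems with three or more constraints

This section proves the lower bound.

**Theorem 4.1** *Let $m\ge3$ and $s\ge2$ be integers. There is a strictly feasible problem $(TR)$ with $m$ strictly convex constraints and at most $m^2s^{m-1}$ variables for which every matrix $H$ that closes the gap satisfies*

$$\operatorname{rank}H>\frac{s^{m-2}}{3(m-1)^2}.$$

*Hence there is $c_m>0$ with $\kappa_m(n)\ge c_mn^{1-1/(m-1)}$ for all $n\ge m^22^{m-1}$.*

The second assertion follows from the first by monotonicity, with $s=\lfloor(n/m^2)^{1/(m-1)}\rfloor$. To prove the first, we construct a function $L(\lambda;X)$ that is affine in $\lambda\in\mathbb R^m$ and quadratic in $X$. The objective and the constraints will be its values at the vertices of a simplex.

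### 4.1 A family of Lagrangians

Put $q=m-1\ge 2$, $\Gamma=\{0,\dots,s-1\}^q$ and $N=s^q$. The construction has four positive parameters $\delta,K,\gamma,\varepsilon$. Write $\lambda=(t,z)\in\mathbb R^q\times\mathbb R$ and $t=(r,p)\in\mathbb R^{q-1}\times\mathbb R$. For $a\in\Gamma$ let $a'=(a_1,\dots,a_{q-1})$ and

$$p_a=\sum_{j=1}^qs^{j-1}a_j,\qquad t_a=(\delta a',p_a),\qquad\lambda_a=(t_a,\|t_a\|^2).$$

The $p_a$ are distinct integers, and $a\mapsto t_a$ extends to a linear isomorphism of $\mathbb R^q$. Let $V_j$ be the image of the $j$th coordinate hyperplane under this map. Then

$$t_a-t_b\in V_j\iff a_j=b_j.\tag{4.1}$$

The variable $X=(x,\sigma,u,w)$ consists of

$$x\in\mathbb R^\Gamma\text{ with }\sum_bx_b=1,\qquad\sigma\in\mathbb R^{q-1},\qquad u_{bj}\in\mathbb R,\quad w_{bj}\in V_j\quad(b\in\Gamma,\ 1\le j\le q).$$

It ranges over an affine space of dimension $n=(q^2+1)N+q-2\le m^2s^{m-1}$, which we identify with $\mathbb R^n$. Write $u_b=(u_{b1},\dots,u_{bq})$, and let $e_a$ denote a coordinate vector.

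For $b\ne c$ let $\chi_{bc}$ be the affine function on $\mathbb R$ with $\chi_{bc}(p_b)=\|t_b\|^2$ and $\chi_{bc}(p_c)=\|t_c\|^2$. With the first sum taken over ordered pairs, define

$$\begin{aligned}
S&=-\sum_{b\ne c}x_bx_c\,\big(z-\chi_{bc}(p)\big),\\
Y&=\sum_{b,j}\Big(\|w_{bj}-u_{bj}(t-t_b)\|^2+(z-\|t\|^2)u_{bj}^2\Big),\\
T&=\sigma^T\Big(r-\delta\sum_bx_bb'\Big)+K\|\sigma\|^2+\gamma\sum_b(r_1-\delta b_1)\,x_bu_{b1},\\
L(\lambda;X)&=S+Y+T+\varepsilon\sum_b\Phi(u_b),
\end{aligned}$$

where

$$\Phi(y)=\|y\|^2-\frac{(y_1+\dots+y_q)^2}{q-\frac12}\qquad(y\in\mathbb R^q).$$

The terms of $Y$ that are quadratic in $t$ cancel, so $L$ is affine in $\lambda$. By the Cauchy–Schwarz inequality, $\Phi$ is positive definite on every coordinate hyperplane. Hence there is a constant $C_0$ such that

$$-C_0y_j^2\le\Phi(y)\le\|y\|^2\ \text{ for each }j,\qquad\Phi(1,\dots,1)=-\frac q{2q-1}<-\frac12.\tag{4.2}$$

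The term $S$ selects a grid point $a$. At $\lambda_a$, the term $Y$ can vanish only if $u_{bj}=0$ whenever $b_j\ne a_j$. Among such directions, only the block $u_a$ can exploit the negative direction of $\Phi$. The term $T$ prevents this direction from improving the objective.

### 4.2 The global minimizers

**Lemma 4.1** *The parameters can be chosen so that the points $(p_a,\|t_a\|^2)$ are not collinear and the following holds for some $R>0$. Whenever $\|x\|^2+\|u\|^2\le2$, there is $\lambda$ with $\|\lambda\|\le R$ and $L(\lambda;X)\ge0$.*

*Proof* Fix such an $X$. Let $\tau=\sum_bp_bx_b$, and choose $a\in\Gamma$ with $p_a$ nearest to $\tau$. Put

$$\xi=\|x-e_a\|,\qquad t^*=(\delta a',\tau),\qquad\lambda^*=(t^*,\|t^*\|^2).$$

We evaluate $S$, $Y$ and $T$ at $\lambda^*$. The letter $C$ denotes constants that depend only on $m$, $s$ and the parameters already fixed. Note that $\lambda^*$ stays in a bounded set and that $\|t^*-t_a\|=|\tau-p_a|\le C\xi$.

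*Step 1: choice of $\delta$.* We have

$$\chi_{bc}(p)=p^2-(p-p_b)(p-p_c)+\delta^2\rho_{bc}(p),$$

where $\rho_{bc}$ is the affine function with values $\|b'\|^2$ at $p_b$ and $\|c'\|^2$ at $p_c$. It does not depend on $\delta$. Since $\sum_bx_b(\tau-p_b)=0$,

$$S=\sum_bx_b^2(\tau-p_b)^2-\delta^2\sum_{b\ne c}x_bx_c\big(\|a'\|^2-\rho_{bc}(\tau)\big).$$

For $b\ne a$ we have $|\tau-p_b|\ge\frac12$. Also $\xi^2\le N\sum_{b\ne a}x_b^2$, because $\sum_bx_b=1$. So the first sum is at least $\xi^2/(4N)$.

Each term of the second sum is at most $C\xi^2$ in absolute value. If $a\notin\{b,c\}$, this follows from $|x_bx_c|\le\xi^2$. If, say, $b=a$, it follows from $|x_c|\le\xi$ and $\|a'\|^2=\rho_{ac}(p_a)$.

Fix $\delta$ so small that $S\ge\xi^2/(8N)$ for all such $X$ and that the points $(p_b,p_b^2+\delta^2\|b'\|^2)$ are not collinear.

*Step 2: the term $Y$.* We have $Y=\omega^2$, where

$$\omega=\Big(\sum_{b,j}\|w_{bj}-u_{bj}(t^*-t_b)\|^2\Big)^{1/2}.$$

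Thus $\|w\|\le\omega+C\|u\|$ and $\|w_{bj}-u_{bj}(t_a-t_b)\|\le\omega+C\xi$. Since $w_{bj}\in V_j$, (4.1) gives

$$|u_{bj}|\le C(\omega+\xi)\quad\text{whenever }b_j\ne a_j.\tag{4.3}$$

*Step 3: choice of $K$ and $\gamma$.* Only indices with $b_1\ne a_1$ contribute to the last sum in $T$. For these, $|x_b|\le\xi$ and (4.3) applies to $u_{b1}$. Therefore

$$T\ge K\|\sigma\|^2-C\xi\|\sigma\|-C\gamma\,\xi(\omega+\xi).$$

Fix $K$ large and $\gamma$ small so that, for some $c_0>0$ independent of $X$,

$$S+Y+T\ge c_0\Delta^2,\qquad\text{where }\Delta=(\xi^2+\omega^2+\|\sigma\|^2)^{1/2}.\tag{4.4}$$

*Step 4: the variable $u_{a1}$.* Let $G=\|\nabla_\lambda L(\lambda;X)\|$, which depends on neither $\lambda$ nor $\varepsilon$. Two of the partial derivatives are

$$\frac{\partial L}{\partial z}=\|x\|^2+\|u\|^2-1,\tag{4.5}$$

$$\frac{\partial L}{\partial r_1}=\sigma_1+\gamma\sum_bx_bu_{b1}-2\sum_{b,j}\big(\delta b_1u_{bj}^2+u_{bj}(w_{bj})_1\big).$$

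The first gives $\|u\|^2\le G+2\xi$. In the second, $|\sum_bx_bu_{b1}-u_{a1}|\le\sqrt2\,\xi$, and the last sum is at most $C(\|u\|^2+\omega)$ in absolute value. Hence $|u_{a1}|\le C(G+\Delta)$. Since also $|u_{a1}|\le\sqrt2$, considering the cases $G\le\Delta$ and $G>\Delta$ gives

$$u_{a1}^2\le C(G+\Delta^2).\tag{4.6}$$

*Step 5: choice of $\varepsilon$.* Apply the lower bound in (4.2) to each $u_b$. For $b\ne a$ use an index $j$ with $b_j\ne a_j$, and for $b=a$ use $j=1$. By (4.3), (4.4) and (4.6),

$$L(\lambda^*;X)+G\ge c_0\Delta^2+G-C\varepsilon(G+\Delta^2).$$

Fix $\varepsilon$ with $C\varepsilon\le\min\{c_0,1\}$. Then the left side is nonnegative. It is the maximum of $L(\cdot\,;X)$ over the unit ball centred at $\lambda^*$, which proves the lemma. □

We now define the problem. Enlarge $R$ so that $\|\lambda_a\|\le R$ for all $a$. Let $t^1,\dots,t^m$ be the vertices of a simplex in $\mathbb R^q$ that contains the ball $\|t\|\le4R$. For $M>2R$ put

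$$f=L((0,-M);\cdot),\qquad g_i=L((t^i,M);\cdot)\quad(i=1,\dots,m).\tag{4.7}$$

The ball $\|\lambda\|\le R$ lies in the interior of the simplex with vertices $(0,-M)$ and $(t^i,M)$. So for $\lambda$ in this ball, $L(\lambda;\cdot)$ is a combination of $f,g_1,\dots,g_m$ with positive coefficients.

**Lemma 4.2** *For large $M$, the functions $g_i$ in (4.7) are strictly convex and $v=0$. Each $X_a=(e_a,0,0,0)$ is a global minimizer at which all constraints are active with independent gradients. The Lagrangian formed with its KKT multiplier is a positive multiple of $L(\lambda_a;\cdot)$.*

*Proof* For every $\lambda$, the quadratic part of $L(\lambda;\cdot)$ in the variables $(\sigma,w)$ alone is $K\|\sigma\|^2+\|w\|^2$. By (4.5), each $g_i$ is therefore strictly convex for large $M$. Minimizing over $(\sigma,w)$ also gives

$$L(0;X)\ge-C(1+\|x\|^2+\|u\|^2)\quad\text{for all }X.$$

Let $X$ be feasible. As $(0,M)$ is a convex combination of the points $(t^i,M)$,

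$$M(\|x\|^2+\|u\|^2-1)+L(0;X)\le0.$$

For $M\ge3C$ this forces $\|x\|^2+\|u\|^2\le2$. If $f(X)<0$, then $L(\lambda;X)<0$ throughout the ball $\|\lambda\|\le R$, contrary to Lemma 4.1. Thus $v\ge0$. Since $L(\lambda;X_a)=0$ for all $\lambda$, each $X_a$ is a global minimizer with all constraints active.

Taking the $x_c$ with $c\neq a$ as free coordinates, the differential of $L(\lambda;\cdot)$ at $X_a$ is

$$-2\sum_{c\ne a}(z-\chi_{ac}(p))\,dx_c+(r-\delta a')^Td\sigma+\gamma(r_1-\delta a_1)\,du_{a1}.$$

By non-collinearity, it vanishes exactly when $\lambda=\lambda_a$. This affine function of $\lambda$ is therefore injective, and the gradients of $f,g_1,\dots,g_m$ at $X_a$ span a space of dimension $m$. The linear relation among them given by $\lambda_a$ has a positive coefficient on $\nabla f$. The remaining assertions follow. □

The independence of the constraint gradients at $X_a$ shows that the problem is strictly feasible.

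### 4.3 The number of equalities

*Proof of Theorem 4.1* Consider the problem (4.7), and let $H$ have rank $k\le s^{q-1}/(3q^2)$. By Lemmas 2.2 and 4.2, it suffices to find $a\in\Gamma$ and a direction in $\ker H$ on which the quadratic part of $L(\lambda_a;\cdot)$ is negative. On directions whose $x$- and $\sigma$-components vanish, this quadratic part is

$$\sum_{b,j}\|w_{bj}-u_{bj}(t_a-t_b)\|^2+\varepsilon\sum_b\Phi(u_b).\tag{4.8}$$

A *layer* is a subset $P$ of $\Gamma$ obtained by fixing one coordinate, say the $j$th. There are $qs$ layers. The points $t_b$, $b\in P$, lie in a translate $\Pi_P$ of $V_j$. For $c\in\mathbb R^P$ and $t\in\Pi_P$, let $y_P(c,t)$ be the direction with

$$u_{bj}=c_b,\qquad w_{bj}=c_b(t-t_b)\qquad(b\in P)$$

and all other components zero. It is linear in $c$ and affine in $t$. Since $\Pi_P$ has an affine basis of $q$ points, the subspace

$$Z_P=\{c\in\mathbb R^P:Hy_P(c,t)=0\text{ for all }t\in\Pi_P\}$$

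has codimension at most $qk$.

For $a\in P$ let $\pi_P(a)$ be the squared distance from $e_a$ to $Z_P$. These numbers are the diagonal entries of the orthogonal projector onto $Z_P^\perp$, so $\sum_{a\in P}\pi_P(a)\le qk$. Summing over all layers and averaging over $\Gamma$, we find $a\in\Gamma$ with

$$\sum_{P\ni a}\pi_P(a)\le\frac{qs\cdot qk}{s^q}\le\frac13.$$

For each of the $q$ layers $P$ through $a$, let $c^P$ be the projection of $e_a$ onto $Z_P$, divided by $1-\pi_P(a)$. Then

$$c^P_a=1,\qquad\sum_{b\in P\setminus\{a\}}(c_b^P)^2=\frac{\pi_P(a)}{1-\pi_P(a)}\le\frac32\pi_P(a).$$

The direction $y=\sum_{P\ni a}y_P(c^P,t_a)$ lies in $\ker H$. Its summands belong to different indices $j$, so they involve disjoint sets of variables. At $y$ the first sum in (4.8) vanishes, $u_a=(1,\dots,1)$, and $\sum_{b\ne a}\|u_b\|^2\le\frac12$. By (4.2), the value of (4.8) at $y$ is negative. Hence $H$ does not close the gap. □

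The problem just constructed has many global minimizers, but the conclusion survives perturbation.

**Corollary 4.1** *Let $m\ge3$, $s\ge2$ and $k=\lfloor s^{m-2}/(3(m-1)^2)\rfloor$. Every problem with coefficients sufficiently close to those of (4.7) has the following property. For each $H$ of rank at most $k$, some slice contains a strictly feasible point and satisfies $D(H,d)<v$. In particular, regularized Lagrangian duality fails on that slice.*

*Proof* For the problem (4.7), the proof above and Lemma 2.2 give, for each subspace $W$ of codimension $k$, a pair $(x,u)$ with $u\in W$ that satisfies (2.1). The value $v$ is lower semicontinuous in the coefficients because $B_1\succ0$. So (2.1) persists for nearby coefficients and nearby subspaces, with $u$ replaced by its projection. The Grassmannian is compact, so one neighbourhood of the coefficients serves for all $W$. Finally, $\ker H$ contains some such $W$, and (2.1) shows that $x$ is strictly feasible and $D(H,Hx)<v$. □

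## References

1. Ai, W., Zhang, S.: Strong duality for the CDT subproblem: a necessary and sufficient condition. SIAM J. Optim. **19**, 1735–1756 (2009)
2. Anstreicher, K.M.: Solving two-trust-region subproblems using semidefinite optimization with eigenvector branching. J. Optim. Theory Appl. **202**, 303–319 (2024)
3. Ben-Tal, A., Nemirovski, A.: Lectures on Modern Convex Optimization. SIAM, Philadelphia (2001)
4. Bienstock, D.: A note on polynomial solvability of the CDT problem. SIAM J. Optim. **26**, 488–498 (2016)
5. Bomze, I.M., Overton, M.L.: Narrowing the difficulty gap for the Celis–Dennis–Tapia problem. Math. Program. **151**, 459–476 (2015)
6. Burer, S., Anstreicher, K.: Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017 (2026)
7. Celis, M.R., Dennis, J.E., Tapia, R.A.: A trust region strategy for nonlinear equality constrained optimization. In: Numerical Optimization, pp. 71–82. SIAM, Philadelphia (1985)
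8. Consolini, L., Locatelli, M.: Sharp and fast bounds for the Celis–Dennis–Tapia problem. SIAM J. Optim. **33**, 868–898 (2023)
9. Dines, L.L.: On the mapping of quadratic forms. Bull. Am. Math. Soc. **47**, 494–498 (1941)
10. Faye, A., Roupin, F.: Partial Lagrangian relaxation for general quadratic programming. 4OR **5**, 75–88 (2007)
11. Hiriart-Urruty, J.-B.: Global optimality conditions in maximizing a convex quadratic function under convex quadratic constraints. J. Glob. Optim. **21** (2001)
12. Jeyakumar, V., Li, G.: Regularized Lagrangian duality for linearly constrained quadratic optimization and trust-region problems. J. Glob. Optim. **49**, 1–14 (2011)
13. Luo, H., Bai, X., Lim, G., Peng, J.: New global algorithms for quadratic programming with a few negative eigenvalues based on alternative direction method and convex relaxation. Math. Program. Comput. **11**, 119–171 (2019)
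14. Peng, J.M., Yuan, Y.X.: Optimality conditions for the minimization of a quadratic with two quadratic constraints. SIAM J. Optim. **7**, 579–594 (1997)
15. Pinkus, A.: $n$-Widths in Approximation Theory. Springer, Berlin (1985)
16. Sharir, M., Agarwal, P.K.: Davenport–Schinzel Sequences and Their Geometric Applications. Cambridge University Press, Cambridge (1995)
17. Yuan, Y.X.: On a subproblem of trust region algorithms for constrained optimization. Math. Program. **47**, 53–63 (1990)
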